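# Batch Normalization Can Inflate the Likelihood of a Flow Quadratically in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. showed that batch normalization (BN) discards the first-order term and the diagonal second-order term of a loss shared by all samples, and they observed that it harms RealNVP. We determine what BN does to the training objective of such invertible generative models. No density has a higher expected log-likelihood than the data density, but the training objective of a flow with BN can exceed this ceiling, even with unlimited data. For coupling and autoregressive flows, we bound the excess with the optimal constant. At a fixed activation size it is linear in the depth, and without a bound on activations it is unbounded at five layers. For general Lipschitz layers, the worst-case excess is of order $DL^2/n$ up to logarithms, where $D$ is the dimension, $L$ the depth and $n$ the batch size. When this ratio is small, a high training likelihood certifies the model. When it is large, a flow can outscore the true density while being almost singular to it.

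## 1 Introduction

BN [2] is used as an invertible layer in RealNVP [3] and in masked autoregressive flows (MAF) [4]. These models are described as trained by maximum likelihood. However, their log-determinant treats the batch mean and variance as constants, although both depend on the samples being scored.

The work of Zhou et al. [1] gives a reason for concern. They proved that a shared quadratic loss with a diagonal Hessian sends no gradient through BN, and their first example of a shared loss is the likelihood of a flow. The Gaussian base term of a flow is such a quadratic, and it is the term that normally penalizes the expansion of volume. They also found that RealNVP with BN hardly separates real images from interpolated ones. Their theorems concern one layer, and leave open whether the objective of a whole network still measures the quality of its density.

We answer this question in terms of the *inflation*, the amount by which the expected training log-likelihood exceeds that of the true density. We consider two cases. In the first, one triangular map lies between consecutive BN layers, as in RealNVP and MAF. In the second, the maps are arbitrary Lipschitz diffeomorphisms. There are three conclusions.

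1. *For triangular flows, each normalized coordinate in each layer adds at most $\log(\sigma^2/\varepsilon)/(n-1)$ to the inflation, and this constant is attained. Mean subtraction alone causes no growth with depth* (Theorems 1 and 2).
2. *For general flows, a batch size of order $DL^2$, up to logarithms, ensures that a nearly optimal training likelihood implies an accurate density* (Theorem 3).
3. *This batch size is also necessary. Blindness accumulates over layers, and the objective rewards it* (Theorem 4).

## 2 Related work

It is known that the usual objective ignores the batch dependence of the statistics [5, 6]. The survey [5] notes that BN in training mode cannot be inverted without cached statistics, and Glow [7] replaces BN with a fixed affine layer. We know of no earlier bound on the resulting error in the objective.

The closest analysis is by Song, Song and Ermon [8]. For BN inside the networks that parametrize a coupling layer, they argue that the objective is a normalized conditional likelihood of each sample given the others. That property would force the inflation to be nonpositive. Our results show that it fails when BN is itself a layer of the flow.

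Networks have been observed to exchange information through normalization statistics [9, 10], and our constructions use this channel. Other work studies gradient explosion [11], orthogonalization under random rotations [12] and Lipschitz constants exponential in the depth [13]. It does not concern likelihoods.

Two classical tools enter our upper bounds. Theorem 1 uses the inequality of Zamir and Feder [14], and its step of bounding a Jacobian by concavity resembles Rioul's proof of the entropy power inequality [15]. Theorem 3 uses the affinity argument of Barron and Cover [16].

## 3 Inflation of the likelihood by the BN operation

Let $p$ be a bounded density on $[-1,1]^D$, with entropy $h(p)$ and coordinate variances $\tau_d^2$. Its KL divergence to the best diagonal Gaussian is
$$\Delta(p)=\tfrac12\sum_d\log(2\pi e\tau_d^2)-h(p).$$

A *flow of depth $L$* consists of bijections $F_1,\dots,F_L$ of $\mathbb R^D$ and vectors $\gamma\in(0,\infty)^D$, $\beta\in\mathbb R^D$. Fix the BN constant $\varepsilon>0$. Given statistics $\theta=(\mu_l,\sigma_l)_{l\le L}$ with $\sigma_{l,d}\ge\sqrt\varepsilon$, the flow computes
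$$y_0=x,\qquad y_l=\frac{F_l(y_{l-1})-\mu_l}{\sigma_l},\qquad z=\gamma\circ y_L+\beta ,$$
with coordinatewise operations. The affine phase of every earlier BN layer is absorbed into the next map. With $\varphi$ the standard Gaussian density, the flow defines a probability density $q_\theta$ by
$$\log q_\theta(x)=\log\varphi(z)+\sum_d\log\gamma_d+\sum_l\Big(\log|\det\nabla F_l(y_{l-1})|-\sum_d\log\sigma_{l,d}\Big).\tag{1}$$

In training, a batch $X=[x^{(1)},\dots,x^{(n)}]$ of $n\ge2$ independent samples from $p$ supplies its own statistics $\hat\theta$. Layer by layer, $\mu_l$ is the batch mean of $F_l(y_{l-1})$, and $\sigma_l^2$ is its batch variance plus $\varepsilon$. The training objective and the **inflation** are
$$J=\mathbb E\,\frac1n\sum_{i=1}^n\log q_{\hat\theta}(x^{(i)}),\qquad \mathcal I=J+h(p).$$
For a fixed $\theta$, the same expression would equal $-\mathrm{KL}(p\|q_\theta)\le0$. Thus positive inflation is a gap between training and test likelihood that no amount of data removes.

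A *channel* is the vector in $\mathbb R^n$ formed by one coordinate of all samples. Let $\mathcal H\subset\mathbb R^n$ be the space of vectors with zero sum, and $P$ the orthogonal projection onto it.

**• Case 1: Every layer is triangular.** We call $F$ *triangular* if, in some order of the coordinates, its $d$-th component depends only on the first $d$ inputs and is an increasing bijection of the $d$-th. We require the components and the diagonal derivatives to be continuous, and the latter to be positive. The order may vary between layers. An example is an *affine coupling layer*, which scales and shifts some coordinates by functions of the others. We allow it a constant positive rescaling of every coordinate, as the affine phase of BN provides.

**Lemma 1** (proof in Appendix C). *Let $F$ be triangular. Applying $F$ to each sample and then standardizing is an injective map from $\mathcal H^D$ to itself. If $a_{d,i}$ is the $d$-th diagonal derivative of $F$ at sample $i$, its Jacobian is*
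$$\prod_{d=1}^D\Bigg[\prod_{i=1}^n\frac{a_{d,i}}{\sigma_d}\Bigg]\cdot\Bigg[\frac1n\sum_{i=1}^n\frac{\sigma_d}{a_{d,i}}\Bigg]\cdot\Bigg[\frac{\varepsilon}{\sigma_d^2}\Bigg].\tag{2}$$

The objective keeps only the first factor. The other two come from the two blind directions found in [1], namely the constant vector and the standardized channel. The lemma also shows that the output of a triangular flow, together with $\mu_1$, determines the input batch. The other statistics need not be cached.

Define the *saturation* of a flow by $S=\sum_{l,d}\mathbb E\log(\sigma_{l,d}^2/\varepsilon)$.

**Theorem 1** (proof in Appendix D). *Every triangular flow satisfies*
$$\mathcal I\le\frac{S}{n-1}+\frac D2\log\frac n{n-1}.$$
*If the BN layers only subtract the mean, this holds with $S$ replaced by $0$.*

**Theorem 2** (proof in Appendix D). *Let $D\ge3$, $1\le T\le L-4$ and $\kappa>1$, and put $S_0=(D-2)T\log\kappa$. There is a sequence of affine coupling flows of depth $L$ with $S\to S_0$ and*
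$$\liminf\mathcal I\ge\frac{S_0}{n}+\frac D2\log\frac n{n-1}-\Delta(p).$$
*With probability tending to one, all their BN layers have $\sigma_{l,d}^2/\varepsilon\le\kappa+o(1)$. If $n-1$ divides $T$, then $S_0/n$ can be replaced by $S_0/(n-1)$.*

**Corollary 1** (proof in Appendix D). *Let $D\ge3$.*

*(i) For every $p$, $n$ and $\varepsilon$, the objective $J$ is unbounded above on affine coupling flows of depth five.*

*(ii) If $p$ is continuous and positive on the cube and $L\ge n+3$, then for every $s>0$,*
$$\sup\{\mathcal I:\ \text{triangular flows of depth }L\text{ with }S\le s\}=\frac{s}{n-1}+\frac D2\log\frac n{n-1}.$$

**Findings.** For activations of unit size, the worst-case inflation per coordinate and per layer is about $\log(1/\varepsilon)/n$. This is roughly $0.12$ nats for $\varepsilon=10^{-5}$ and $n=100$. Mean-only BN [17] limits the total to $\frac D2\log\frac n{n-1}$, whatever the depth and the weights.

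**• Case 2: The layers are arbitrary.** This case allows several coupling layers, or other mixing maps, between two BN layers. For $K,M\ge2$, call a flow *$(K,M)$-regular* if the following hold, with distances in the maximum norm:

- each $F_l$ is a $C^1$ diffeomorphism, and $F_l/\sqrt\varepsilon$ is $K$-Lipschitz;
- each $\log|\det\nabla F_l|$ is $MD$-Lipschitz;
- $\gamma_d\le M$ and $|\beta_d|\le M$ for all $d$.

Thus $K$ bounds the Lipschitz constant of a layer followed by frozen BN. Let $R(p,q)=-2\log\int\sqrt{pq}$, which is at least the squared total variation distance $\mathrm{TV}(p,q)^2$. Below, $C$ denotes absolute constants.

**Theorem 3** (proof in Appendix E). *Every $(K,M)$-regular flow satisfies*
$$\mathcal I+\mathbb E\,R(p,q_{\hat\theta})\le C\,\frac{DL}{n}\big(L\log K+\log(nM)\big).\tag{3}$$

Suppose that training reaches $J\ge-h(p)-\alpha$, and that we freeze the statistics of one fresh batch. The expected squared total variation error is then at most $\alpha$ plus the right side of (3).

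Since a batch fits only $2DL$ statistics, one might expect the true order to be $DL/n$. It is larger because of the following fact.

**Lemma 2** (proof in Appendix C). *Let $v\in\mathcal H$, and let $Z$ be a set of $r$ samples with $0<r<n$. Multiply the entries in $Z$ by $-r/(n-r)$ and standardize. The entries in $Z$ then sum to zero.*

**Theorem 4** (proof in Appendix E). *Let $D\ge5$, and let every coordinate of $p$ have density at most $B$. Let $K\ge16$, $n\ge n_0(B)$ and $24\log n\le L\le n$. There is a $(K,(nK)^{250})$-regular flow with*
$$\mathcal I\ge\frac{1}{CB}\cdot\frac{DL^2\log K}{n}\cdot\min\Big(1,\frac{\log K}{\log n}\Big)-C\log(nK)-\Delta(p),$$
*and with $\mathrm{TV}(p,q_\theta)\ge1-1/n$ for every choice of frozen statistics $\theta$.*

**Findings.** In the setting of Theorem 4, take $K\ge n$ and let $DL^2/n$ exceed a large multiple of $B(1+\Delta(p))$. The two bounds then match up to a factor depending only on $B$:
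$$\sup\mathcal I\asymp\frac{DL^2\log K}{n}.$$
For constant $K$, their leading terms match up to a factor $\log n$. Hence, for bounded $B$ and $\Delta(p)$, the batch size at which the training likelihood starts to certify the model is $DL^2$, up to logarithms.

**The reason for quadratic growth.** The multiplication in Lemma 2 is invertible for each sample. Yet it turns an informative direction of the batch into the constant direction, which BN then deletes. By repeating this, the first half of a flow erases coordinates of order $L$ samples. Each remaining layer expands volume around the erased values. This moves no sample, but it earns a log-determinant for each erased one. Lemma 1 rules out such erasure in Case 1.

## 4 An example without training

The flows in Theorems 2 and 4 have designed weights. When the batch is smaller than the dimension, random weights already inflate the objective. The following network is the random rotation network of [12], with mean subtraction, read as a flow.

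**Proposition 1** (proof in Appendix F). *Let $4\le n\le D$. Let $F_1$ be the identity, let $F_2,\dots,F_L$ be independent Haar orthogonal matrices, and let $\gamma=\mathbf 1$, $\beta=0$. For every $p$, the average of $J$ over the matrices is at least*
$$(L-1)\Big(\frac{D-n+1}{2(n-1)}-\frac{3D\varepsilon}2\Big)-\frac D2\log\big(2\pi e(1+\varepsilon)\big).$$

For $D=784$, $n=100$ and $\varepsilon=10^{-5}$, this bound grows by more than $3.4$ nats per layer. The frozen model is a Gaussian at every depth.

## 5 Conclusions and discussion

The directions to which BN is blind determine how far the objective of a flow departs from a likelihood. In triangular flows the excess is linear in the depth, and its growth comes entirely from division by the standard deviation. In general flows, mean subtraction can erase samples, and the excess is quadratic.

*Scope of the results.* The theorems describe the objective, and do not assert that gradient descent finds the extremal weights. The constructions use exact arithmetic and strongly contracting layers. BN acts on each coordinate separately, as in [1, 4], so pooling over spatial positions is not covered. The guarantee in Theorem 3 concerns statistics frozen from one batch, whereas the failure in Theorem 4 also holds for running averages.

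## A Overview

Appendix B fixes units and states the entropy inequality that we use. Appendix C proves the two lemmas. Appendices D and E prove the results of Cases 1 and 2, and Appendix F proves Proposition 1.

## B Preliminaries

Dividing every $F_l$, $\mu_l$ and $\sigma_l$ by $\sqrt\varepsilon$ leaves $q_\theta$, $J$ and $S$ unchanged. **In Appendices D and E we therefore take $\varepsilon=1$.** Standardization then maps a channel $v$ to
$$g\,Pv,\qquad g=\Big(1+\frac{\|Pv\|^2}n\Big)^{-1/2}\in\Big[1-\frac{\|Pv\|^2}{2n},\,1\Big],\tag{4}$$
where $\|\cdot\|$ is the Euclidean norm. The output has norm at most $\min(\sqrt n,\|v\|)$. On small channels, BN is close to pure centering.

**The Zamir–Feder inequality [14].** Let $W$ have independent real entries $W_i$ with bounded support and finite entropies. If a matrix $A$ has orthonormal rows, and $A_i$ is its $i$-th column, then
$$h(AW)\ge\sum_i\|A_i\|^2h(W_i).$$

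## C Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Fix the input channels preceding channel $d$. The layer acts on channel $d$ by $f(v)=(f_i(v_i))_i$, where each $f_i$ is increasing with derivative $a_i>0$.

Suppose that $Pf(v)=Pf(v')$ for $v,v'\in\mathcal H$. Then $f_i(v_i)-f_i(v_i')$ does not depend on $i$, so all differences $v_i-v_i'$ have the same sign. Their sum is zero, hence $v=v'$. The derivative of $Pf$ on $\mathcal H$ is the compression of $\mathrm{diag}(a)$ to $\mathcal H$. By the cofactor formula in an orthonormal basis containing $\mathbf 1/\sqrt n$, its determinant is $\prod_ia_i\cdot\frac1n\sum_ia_i^{-1}$.

Next, the radial map $w\mapsto w/\sigma$, with $\sigma^2=\varepsilon+\|w\|^2/n$, is injective on $\mathcal H$. Its derivative has the eigenvalue $1/\sigma$ with multiplicity $n-2$, and the radial eigenvalue $\varepsilon/\sigma^3$. The product of the two determinants is the $d$-th term of (2).

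Output channel $d$ depends only on the first $d$ input channels. Injectivity follows by induction on $d$, and the change-of-variables formula follows by Fubini's theorem. ∎

**Proof of Lemma 2.** Let $s=\sum_{i\in Z}v_i$ and $a=-r/(n-r)$. After multiplication, the channel has mean $(a-1)s/n=-s/(n-r)$. After centering, the sum over $Z$ is $as+rs/(n-r)=0$. Division by $\sigma$ preserves this. ∎

## D Proofs of Theorems 1 and 2 and Corollary 1

### D.1 Proof of Theorem 1: the bound for triangular flows

Let $p'$ be the density of $F_1(x)$. It is bounded and compactly supported, and
$$h(p')=h(p)+\mathbb E\log\det\nabla F_1.$$
Let $v_1,\dots,v_D$ be the channels of $F_1(X)$, and put $V=(Pv_1,\dots,Pv_D)\in\mathcal H^D$.

Given $v_1,\dots,v_{d-1}$, the entries of $v_d$ are independent. A matrix whose rows form an orthonormal basis of $\mathcal H$ has columns of squared norm $(n-1)/n$. The chain rule, the fact that conditioning reduces entropy, and the Zamir–Feder inequality give
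$$h(V)\ge\sum_dh(Pv_d\mid v_1,\dots,v_{d-1})\ge(n-1)h(p').\tag{5}$$

Let $\Phi$ map $V$ to the last standardized batch $Y$. It is a composition of maps covered by Lemma 1, the first having $F$ equal to the identity. By the inequality of arithmetic and geometric means, the logarithm of the $d$-th term of (2) is at least
$$(n-1)\Big(\frac1n\sum_i\log a_{d,i}-\log\sigma_d\Big)-\log\sigma_d^2 .$$
Let $A$ be the sum of the expression in parentheses over all layers and channels of $\Phi$. Then
$$\mathbb E\log\mathrm{Jac}\,\Phi\ge(n-1)\,\mathbb EA-S.\tag{6}$$

Let $\pi$ be the centered Gaussian density on $\mathcal H^D$ with variance $n/((n-1)\gamma_d^2)$ in each direction of channel $d$. Since the channels $Y_d$ are centered, the batch average of the first two terms of (1) is
$$\sum_d\Big(\log\frac{\gamma_d}{\sqrt{2\pi}}-\frac{\gamma_d^2\|Y_d\|^2}{2n}-\frac{\beta_d^2}2\Big)\le\frac{\log\pi(Y)}{n-1}+\frac D2\log\frac n{n-1}.$$
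Together with (6), this gives
$$J\le\mathbb E\log\det\nabla F_1+\frac{\mathbb E\log\big[\pi(\Phi(V))\,\mathrm{Jac}\,\Phi(V)\big]+S}{n-1}+\frac D2\log\frac n{n-1}.$$
Because $\Phi$ is injective, $(\pi\circ\Phi)\,\mathrm{Jac}\,\Phi$ has integral at most one. By Gibbs' inequality, its expected logarithm is at most $-h(V)$. Now (5) proves the bound.

With mean subtraction alone, the radial map is absent, and (6) holds without $S$. ∎

### D.2 Proof of Theorem 2: the bound is attained

Divide $[-2,2]$ into $Q$ equal cells, and let $u$ be the centered first channel of $X$. Let $E$ be the event that the $u_i$ lie in distinct cells. Then $\Pr(E)\to1$ as $Q\to\infty$. We fix $Q$ and let $\delta\to0$. Implicit constants may depend on everything except $\delta$ and the batch.

Let $G$ be the event that every $u_i$ is farther than $\delta^3$ from all cell endpoints. Each $u_i$ has a bounded density, so $\Pr(G^c)=O(\delta^3)$. Until Step 4 we work on $G$. In this proof, $y_d$ denotes the $d$-th coordinate of the input to the current layer.

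**Step 1: Each sample learns its rank.** The first layer is $\mathrm{diag}(\delta^2,\delta,\dots,\delta)$. No later layer changes coordinate 1, so by (4) it always equals $\delta^2u_i(1+O(\delta^4))$.

Let $\xi$ equal $(2n+1)^j$ on cell $j$, with linear interpolation within $\delta^3/2$ of the endpoints. The second layer adds $\sqrt\delta\,\xi(y_1/\delta^2)$ to $y_2$, and layer $L$ subtracts the same function. Between these layers, (4) shows that channel 2 equals
$$\sqrt\delta\,P\xi(u)+\delta PX_2+O(\delta^{3/2}),$$
where $X_d$ is channel $d$ of the data. After layer $L$, it equals $\delta PX_2+O(\delta^{3/2})$.

Let $N_j$ count the samples in cell $j$, and let $j_i$ be the cell of sample $i$. Then
$$n(P\xi(u))_i=\sum_j\big(n\mathbf 1[j=j_i]-N_j\big)(2n+1)^j .$$
The digits lie in $[-n,n]$, so this integer determines them. If all vanish, then all samples share a cell and $E$ fails. Otherwise the unique positive digit identifies $j_i$, and all the $N_j$ follow.

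Thus the integer determines whether $E$ holds and, if it does, the rank of sample $i$. Only finitely many integers occur, and $ny_2/\sqrt\delta$ is within $O(\sqrt\delta)$ of the correct one. Consequently, a coupling layer with continuous coefficients can apply any rank-dependent scale and shift to channels $3,\dots,D$ on $E$, and the identity on $E^c$.

**Step 2: One active layer.** On $E$, index the samples by rank. Put $c=\sqrt{1-1/\kappa}$ and $b_0=0$. For $t=1,\dots,T$, choose $a_t\in(0,\infty)^n$ and $b_t\in\mathcal H$ with $\|b_t\|^2=n$. Layer $t+2$ acts on each of the channels $3,\dots,D$ by
$$v\mapsto\sqrt\kappa\,\big(cb_t+a_t\circ(v-cb_{t-1})\big).$$
Suppose that $v=cb_{t-1}+r$ with $r\in\mathcal H$ and $r=O(\delta)$. Put $m=P(a_t\circ r)$. Then
$$\sigma^2=\kappa\big(1+2c\langle b_t,m\rangle/n\big)+O(\delta^2),$$
so the standardized output is
$$cb_t+\big(I-c^2b_tb_t^\top/n\big)\,m+O(\delta^2).\tag{7}$$
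The matrix in (7) divides the component along $b_t$ by $\kappa$ and fixes its orthogonal complement. In each of these channels, the layer and its BN contribute $\frac1n\sum_i\log a_{t,i}+O(\delta)$ to the objective.

**Step 3: The active layers cancel to first order.** For general $T$, take $b_t$ parallel to $Pe_1$, and take
$$a_t=(a,1,\dots,1),\qquad a=1+\frac{n(\kappa-1)}{n-1}\ge\kappa.$$
On $\mathcal H$, the map $r\mapsto P(a_t\circ r)$ equals $I+(a-1)(Pe_1)(Pe_1)^\top$. It multiplies $b_t$ by $\kappa$ and fixes its orthogonal complement. Hence (7) returns $r$ up to $O(\delta^2)$, and the contribution is at least $(\log\kappa)/n+O(\delta)$.

If $n-1$ divides $T$, let $b_t$ instead cycle through an orthogonal basis of $\mathcal H$, and take $a_{t,i}=\kappa^{1/(n-1)}$ for all $i$. The linear maps in a full cycle multiply to the identity. Each layer now contributes $(\log\kappa)/(n-1)+O(\delta)$ per channel.

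In both cases, layer $T+3$ subtracts $cb_T$ on $E$, and all unused layers are identities. On both $E$ and $E^c$, channel $d\ge3$ ends at $\delta PX_d+O(\delta^2)$.

**Step 4: The objective.** Put $s_d^2=\tau_d^2(n-1)/n$. Take $\beta=0$, $\gamma_1=1/(\delta^2s_1)$ and $\gamma_d=1/(\delta s_d)$ for $d\ge2$. On $G$, output channel $d$ is $PX_d/s_d+O(\sqrt\delta)$. The first layer and the output terms therefore contribute, in the limit,
$$-\frac12\sum_d\log(2\pi es_d^2)=-h(p)-\Delta(p)+\frac D2\log\frac n{n-1}.$$
Every normalization not counted in Step 2 has $\sigma^2=1+O(\delta)$ on $G$.

On $G^c$, the first output channel is $O(1)$, the others are $O(1/\delta)$, and all logarithmic terms are $O(\log(1/\delta))$. This event contributes $O(\delta^3\cdot\delta^{-2})\to0$.

Hence $S\to\Pr(E)S_0$. The active layers contribute at least $\Pr(E)S_0/n$ in the limit, or $\Pr(E)S_0/(n-1)$ in the second construction. Letting $Q\to\infty$ along a diagonal sequence completes the proof. ∎

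### D.3 Proof of Corollary 1

For (i), take $T=1$ and let $\kappa\to\infty$.

For (ii), Theorem 1 gives the upper bound. Let $p'$ be a product of centered Gaussians truncated to $[-1,1]$. As their variance tends to zero, $\Delta(p')\to0$. The Knothe–Rosenblatt map, which matches successive conditional distribution functions, sends $p$ to $p'$. It extends to a triangular map of $\mathbb R^D$ by clamping the conditioning coordinates and extending linearly in the remaining one.

Apply Theorem 2 to $p'$ with $T=n-1$ and any $S_0\in(0,s)$, and compose its diagonal first layer with this map. The composition changes neither $\mathcal I$ nor $S$. Now let $S_0\to s$ and $\Delta(p')\to0$. ∎

## E Proofs of Theorems 3 and 4

### E.1 Proof of Theorem 3: the bound for regular flows

**Step 1: Perturbing the statistics.** Let $A_\theta$ be the set of $x$ whose trajectory under $\theta$ satisfies $\|y_l\|_\infty\le2\sqrt n$ for $1\le l\le L$. Put $\eta=(18LM^2K^Ln^2)^{-1}$.

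Suppose that $x\in A_\theta$ and $\|\theta-\theta'\|_\infty\le\eta$. Let $e_l$ be the distance between the two trajectories at layer $l$. We have
$$y_l'-y_l=\frac{F_l(y'_{l-1})-F_l(y_{l-1})+(\mu_l-\mu_l')+y_l\circ(\sigma_l-\sigma_l')}{\sigma_l'}$$
and $\sigma'_{l,d}\ge1$, so $e_l\le Ke_{l-1}+3\sqrt n\,\eta$. Hence $e_l\le\bar e:=3\sqrt n\,\eta K^L\le1$.

In (1), the determinant terms change by at most $LMD\bar e$, the terms $\log\sigma_{l,d}$ by at most $LD\bar e$, and the Gaussian term by at most $4M^2\sqrt n\,D\bar e$. Therefore
$$|\log q_\theta(x)-\log q_{\theta'}(x)|\le6LM^2\sqrt n\,D\bar e=D/n.\tag{8}$$

**Step 2: A finite net.** Under $\hat\theta$, every sample of the batch has $\|y_l\|_\infty\le\sqrt n$ for all $l\ge0$. Thus $\mu_{l,d}$ lies within $K\sqrt n$ of $F_l(0)_d$, and $\sigma_{l,d}\in[1,2K\sqrt n]$. This box has an $\eta$-net $\Theta$ with
$$\log|\Theta|\le2DL\log(3K\sqrt n/\eta)\le CDL\big(L\log K+\log(nM)\big).$$
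Let $\tilde\theta\in\Theta$ be nearest to $\hat\theta$. By Step 1, all samples of the batch lie in $A_{\tilde\theta}$.

**Step 3: The affinity argument.** Put $\rho_\theta=\int_{A_\theta}\sqrt{pq_\theta}$. Points of $\Theta$ with $\rho_\theta=0$ are almost surely not selected. For every other point,
$$W_\theta=\prod_{i=1}^n\frac{\mathbf 1_{A_\theta}(x^{(i)})}{\rho_\theta}\sqrt{\frac{q_\theta(x^{(i)})}{p(x^{(i)})}}$$
has expectation one. Since $W_{\tilde\theta}\le\sum_\theta W_\theta$, Jensen's inequality gives $\mathbb E\log W_{\tilde\theta}\le\log|\Theta|$.

By (8), we have $\rho_{\tilde\theta}\le e^{D/(2n)}\int\sqrt{pq_{\hat\theta}}$. Using (8) also at the samples,
$$\frac2n\log W_{\tilde\theta}\ge\frac1n\sum_i\log\frac{q_{\hat\theta}(x^{(i)})}{p(x^{(i)})}+R(p,q_{\hat\theta})-\frac{2D}n .$$
Taking expectations gives $\mathcal I+\mathbb ER(p,q_{\hat\theta})\le2(\log|\Theta|+D)/n$. ∎

### E.2 Proof of Theorem 4: quadratic inflation

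Put
$$\Lambda=nK,\quad\omega=\Lambda^{-50},\quad\nu=\Lambda^{-40},\quad\lambda=\min\Big(1,\frac{\log K}{\log n}\Big),\quad k=\Big\lfloor\frac{\lambda L}{24}\Big\rfloor .$$
The hypotheses give $k\ge1$ and $\lambda L/48\le k\le n/24$. We use $n\ge n_0(B)$ without further comment. Again $y_d$ denotes the $d$-th coordinate of the input to the current layer.

Channel 1 identifies samples, channel 2 counts them, and channel 3 marks those selected for erasure. The next $2\lfloor(D-3)/2\rfloor\ge D/3$ channels are *work channels*, grouped in pairs. At most one channel is left over.

**Step 1: Cells containing one sample.** Divide $[-2,2]$ into $Q=\lceil16Bn\rceil\le18Bn$ equal cells, each of width at most $1/(4Bn)$. Let $u$ be the centered first channel of $X$. For each $i$, the probability that another $u_j$ lies within one cell width of $u_i$ is at most $1/2$. The expected number of cells containing exactly one sample is therefore at least $n/2$.

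Choose the $k$ cells $C_1,\dots,C_k$ most likely to contain exactly one sample, and let $m$ count those that do. Then $\mathbb Em\ge k/(36B)$.

Let $G$ be the event that every $u_i$ is farther than $\nu$ from all endpoints. Each $u_i$ has density at most $2B$, so
$$\Pr(G^c)\le4B\nu n(Q+1)\le\Lambda^{-35},\qquad\mathbb E[m\mathbf 1_G]\ge\frac{k}{40B}.\tag{9}$$
Choose smooth functions $f_j:\mathbb R\to[0,1]$ with Lipschitz constant at most $4/\nu$, equal to $0$ outside $C_j$ and to $1$ at points of $C_j$ at least $\nu/2$ from its endpoints.

**Step 2: Multiplication as a diffeomorphism.** Identify a pair of work coordinates with $w\in\mathbb C$, and put $\rho=\sqrt{2n}\,\omega^4$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ up to $\log\rho$ and $0$ from $\log(\rho\Lambda^8)$ onward, with $|\chi'|\le1/(4\log\Lambda)$ and $|\chi''|\le C$. For complex $\zeta$ with $|\zeta|\le2\log\Lambda$, define
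$$\Psi_\zeta(w)=w\exp\big(\zeta\,\chi(\log|w|)\big),\qquad\Psi_\zeta(0)=0 .$$
Since $|\zeta\chi'|\le1/2$, the modulus of $\Psi_\zeta(w)$ has a positive derivative in $|w|$, and $\Psi_\zeta$ is a diffeomorphism. It multiplies by $e^\zeta$ on $|w|\le\rho$. It preserves the disk of radius $\rho\Lambda^8$ and is the identity outside it. Moreover,
$$\|\nabla\Psi_\zeta\|\le\tfrac32\max(1,e^{\mathrm{Re}\,\zeta}),\qquad\log\det\nabla\Psi_\zeta=2\chi\,\mathrm{Re}\,\zeta+\log(1+\chi'\,\mathrm{Re}\,\zeta).\tag{10}$$

**Step 3: The layers.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Define
$$a(y)=\psi\Big(\frac{ny_2}{\omega^2}-(n-1)\Big),\qquad b_r(y)=\psi\Big(\frac{ny_3}{\omega^3}-(n-r)\Big)\quad(1\le r\le k).$$
The first layer is $\mathrm{diag}(\omega,\omega^4,\dots,\omega^4)$. For $j=1,\dots,k$, round $j$ consists of four layers:

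- (a) Add $\omega^2f_j(y_1/\omega)$ to $y_2$.
- (b) Add $\omega^3a(y)$ to $y_3$.
- (c) Apply $\Psi_\zeta$ to each work pair, with $\zeta=\sum_rb_r(y)\big(\log\frac r{n-r}+\mathrm i\pi\big)$.
- (d) Apply $\Psi_\zeta$ to each work pair, with $\zeta=a(y)\sum_{r\ge2}b_r(y)\big(\log\frac1{r-1}+\mathrm i\pi\big)$, and subtract $\omega^2f_j(y_1/\omega)$ from $y_2$.

After the last round, apply (c) once more. This uses $4k+2\le L/2$ layers. Every remaining layer applies $\Psi_\zeta$ to the work pairs with $\zeta=\sum_rb_r(y)\log(K/4)$. Finally, take $\beta=0$, with $\gamma_d=1/(\omega^4\tau_d)$ on work channels and $\gamma_d=1$ elsewhere.

Each layer is a block triangular diffeomorphism. The updates of $y_2$ and $y_3$ are $2$-Lipschitz, because $\omega/\nu$ and $n\omega$ are small. The $b_r$ have disjoint supports, so every $\zeta$ above satisfies $|\zeta|\le2\log\Lambda$ and $e^{\mathrm{Re}\,\zeta}\le K/4$. Its Lipschitz constant is at most $Cn\omega^{-3}\log\Lambda$.

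Since $|\partial_\zeta\Psi_\zeta|\le\rho\Lambda^8$, (10) bounds the Lipschitz constant of each work coordinate by
$$\tfrac{3\sqrt2}8K+C\rho\Lambda^8n\omega^{-3}\log\Lambda\le K.$$
By (10), the log-determinants are $CD\omega^{-4}\log\Lambda$-Lipschitz. A density bounded by $B$ has variance at least $1/(12B^2)$, so $\gamma_d\le\Lambda^{250}$. The flow is therefore $(K,\Lambda^{250})$-regular.

**Step 4: The control channels.** Work on $G$. Let $N_j$ count the samples in $C_j$. Let $Z$ be initially empty, and add to it at step (b) of round $j$ the sample in $C_j$ if $N_j=1$.

By (4), channel 1 is always $\omega u$ times a factor in $[1-L\omega^2,1]$. Hence $f_j(y_1/\omega)=\mathbf 1[u_i\in C_j]$ exactly. We claim that channels 2 and 3 stay within Euclidean distance $2\sqrt n\,\omega^4$ of the following vectors:

- Channel 2 is $\omega^2(\mathbf 1[u_i\in C_j]-N_j/n)$ between steps (a) and (d) of round $j$, and zero otherwise.
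- Channel 3 is $\omega^3(\mathbf 1[i\in Z]-|Z|/n)$.

While the claim holds, the errors are below $\omega^3/(4n)$, so $a$ and $b_r$ take exactly the values $0$ and $1$. Specifically, $a=1$ precisely for a sample alone in the current cell, and $b_r=1$ precisely when $i\in Z$ and $|Z|=r$. The updates therefore add no error.

The initial error is at most $\sqrt n\,\omega^4$. Centering does not increase it, and by (4) each normalization adds at most $C\sqrt n\,\omega^6$. Since $L\le n$, the claim follows by induction.

**Step 5: Exact erasure.** Still on $G$, consider one work channel. The multipliers in (c) and (d) are real and have modulus at most one. By induction, the norm of work channel $d$ stays at most $\omega^4\|PX_d\|\le\sqrt n\,\omega^4$. Thus all pairs stay in $|w|\le\rho$, where $\Psi_\zeta$ is exact multiplication.

We show that all samples of $Z$ share one value at the end of each round. Step (c) preserves the equality of the old members, and by Lemma 2 it makes the sum over $Z$ zero. If a sample has just joined and $r=|Z|\ge2$, its value is therefore $-(r-1)$ times the common value of the others. Step (d) multiplies it by $-1/(r-1)$, which restores equality. BN preserves equal values.

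After the final step (c), the values on $Z$ are equal and sum to zero. **All $m$ samples of $Z$ are now exactly zero in every work channel.** The remaining layers multiply only these zeros. The channel means stay zero, so BN preserves the zeros, and the norm bound continues to hold.

**Step 6: The objective.** On $G$, each work coordinate of a sample in $Z$ meets at most $k+2\le3k$ multipliers of modulus in $[1/n,1]$. It also meets at least $L/2$ multipliers equal to $K/4\ge\sqrt K$. Its total log-determinant from these layers is at least
$$\frac L4\log K-3k\log n\ge\frac L8\log K .$$
The other samples contribute zero. By (9), the expected contribution to $J$ from $G$ is at least
$$\frac D3\cdot\frac{k}{40Bn}\cdot\frac L8\log K\ge\frac{\lambda DL^2\log K}{CBn}.\tag{11}$$

On $G$, the first layer and the output terms of work channel $d$ contribute at least
$$-\frac12\log(2\pi\tau_d^2)-\frac{\|PX_d\|^2}{2n\tau_d^2}.$$
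The expectation of this expression is at least $-\frac12\log(2\pi e\tau_d^2)$. Each of the other channels, of which there are at most four, contributes at least $-\frac12\log(2\pi e\tau_d^2)-C\log\Lambda$. The sum is at least $-h(p)-\Delta(p)-C\log\Lambda$. The terms $-\log\sigma_{l,d}$ total at least $-DL\omega^2$ on $G$.

On $G^c$, a layer moves each work coordinate by at most $2\rho\Lambda^8$. Every work channel therefore ends with norm at most $\sqrt n\,\omega^4\Lambda^{10}$, and its output has mean square at most $12B^2\Lambda^{20}$. The logarithmic terms total at most $CDL\log\Lambda$ in absolute value. By (9), this event changes the estimates above by at most $D\Lambda^{-10}$.

Together, the errors $DL\omega^2$ and $D\Lambda^{-10}$ are less than half of (11). This proves the lower bound on $\mathcal I$.

**Step 7: The frozen model.** For any $\theta$, the output $z_1$ is an affine function of $x_1$ with slope $\omega/\prod_l\sigma_{l,1}\le\omega$. The cube is therefore mapped into a slab of width at most $2\omega$. Under $q_\theta$, the variable $z_1$ is standard normal, so the cube has probability at most $\omega$. Under $p$ it has probability one. Hence $\mathrm{TV}(p,q_\theta)\ge1-\omega\ge1-1/n$. ∎

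## F Proof of Proposition 1

Put $r=n-1$. The covariance matrix of a standardized batch has rank at most $r$ and trace at most $D$. Let $\alpha_1,\dots,\alpha_r$ be its $r$ largest eigenvalues. After the next rotation, each $\sigma_d^2$ is distributed as $\varepsilon+\sum_{j\le r}\alpha_jU_j^2$, where $U$ is uniform on the unit sphere of $\mathbb R^D$.

The expected logarithm of this quantity is symmetric, concave and increasing in $\alpha$. It is therefore largest when every $\alpha_j$ equals $D/r$. With $W\sim\frac Dr\mathrm{Beta}(\frac r2,\frac{D-r}2)$, we obtain
$$\mathbb E\log\sigma_d^2\le\mathbb E\log W+\varepsilon\,\mathbb EW^{-1},\qquad\mathbb EW^{-1}=\frac{r(D-2)}{D(r-2)}\le3 .$$
Let $\psi_0$ be the digamma function. By Binet's formula, $\log x-\psi_0(x)-1/(2x)$ is decreasing. Hence
$$\mathbb E\log W=\psi_0(r/2)-\psi_0(D/2)+\log(D/r)\le\frac1D-\frac1r .$$
Each rotation layer with its BN thus contributes at least $\frac D2\big(\frac1r-\frac1D-3\varepsilon\big)$ in expectation. The first layer contributes at least $-\frac D2\log(1+\varepsilon)$, and the Gaussian term at least $-\frac D2\log(2\pi e)$. Adding these terms proves the proposition. ∎
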